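\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,sectsty}
\allsectionsfont{\mdseries\scshape}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\textsc{Targeted Diffusions Can Reach Equilibrium in Finite Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that one time-homogeneous stochastic differential equation can be both an exact generative model and an exact sampler. Let $p$ be a smooth positive density on $\R^d$, $d\ge3$, and let $p_0$ be a locally bounded density such that $p_0/p$ is not constant near infinity. For any $T>0$, we construct a smooth, elliptic, non-explosive diffusion with stationary density $p$ which, started from $p_0$, has density exactly $p$ at time $T$. In particular, backward uniqueness fails for probability solutions of autonomous Fokker--Planck equations with smooth coefficients. The proof stores a sequence of parabolic controls in the tail of $p_0$, and designs a drift that releases them on schedule. For $p_0\ne p$, no reversible diffusion has this property.
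\end{abstract}

\section{Introduction}

\emph{Stochastic normalizing flows} \citep{hodgkinson} fit a stochastic differential equation (SDE) so that its solution, started from a simple density $p_0$, is close to a target density $p$ at a fixed time $T$. A \emph{targeted diffusion} \citep{ma} is a time-homogeneous SDE with stationary density $p$. The experiments of \citet{hodgkinson} combine these two roles. In one, a time-homogeneous SDE is fitted at time $T$ and then run as a sampler. In another, an estimate of $D_{\mathrm{KL}}(p_T\Vert p)$ is minimized over a family of targeted diffusions. Both raise the same question: \emph{can a single SDE perform both tasks exactly?} Speeding up an ergodic diffusion makes the divergence as small as we please. We ask whether it can be zero.

Each task alone is well understood. Time-dependent coefficients can reach a prescribed law in finite time \citep{tzen,kaba}. So can time-homogeneous generalized diffusions on the line \citep{ekstrom}, but there the law is not required to be stationary. For targeted diffusions, nonreversible drifts improve the rate of convergence, sometimes without limit \citep{hwang,constantin,lelievre}, and time-dependent incompressible drifts can give superexponential decay \citep{rowan}. These results leave an error at every finite time.

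However, there are good reasons to expect that this error cannot be removed. \citet{glynn} posed the corresponding question for Markov chains, and their answer in continuous time was negative for the chains they treated. For diffusions, a positive answer means that two different solutions of one Fokker--Planck equation merge. Under the usual global bounds on the coefficients, backward uniqueness forbids this \citep{lions}. The classical counterexamples rely on coefficients that are irregular in time \citep{miller,delsanto}, so they have no autonomous counterpart. Solutions of Tychonoff type change sign and grow rapidly, so they are not probability densities.

\subsection*{Contributions}
We answer the question affirmatively in every dimension $d\ge3$. Specifically, we
\begin{enumerate}
\item construct, for \emph{every} smooth positive target $p$, every $T>0$, and every locally bounded $p_0$ that is not a multiple of $p$ near infinity, a smooth elliptic targeted diffusion with $p_T=p$; and
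\item show that nonreversibility is necessary, so that the answer is negative for $d=1$.
\end{enumerate}
We know of no earlier example of a smooth, elliptic, time-homogeneous diffusion that reaches equilibrium in finite time from a nonstationary law. The result is an existence theorem: the coefficients depend on $p_0$, and we have no bounds on them at infinity. The case $d=2$ remains open.

The tools we quote are collected in \S\ref{sec:back}. The construction occupies \S\ref{sec:main} and ends with the main result, Theorem~\ref{thm:main}. Consequences and obstructions are given in \S\ref{sec:ex}.

\section{Background Review}\label{sec:back}

\subsection{Targeted Diffusions}
Fix $T>0$ and a smooth positive probability density $p$ on $\R^d$, and let $\pi=p\,\dd x$. Spatial integrals with no measure indicated, and the $L^s$ norms $\|\cdot\|_s$, refer to $\pi$. We write $\|\cdot\|$ for the supremum norm and $\Omega_R=\{|x|<R\}$. Given a smooth, symmetric, positive definite matrix field $D$ and a smooth vector field $v$ with $\nabla\cdot(pv)=0$, consider
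\begin{equation}\label{eq:sde}
\dd Z_t=\big(p^{-1}\nabla\cdot(pD)+v\big)(Z_t)\,\dd t+\sqrt{2D(Z_t)}\,\dd B_t .
\end{equation}
This is the elliptic case of the family of \citet{ma}. If $Z_t$ has density $p_t$, then $u=p_t/p-1$ solves $\partial_tu=Lu$, where
\[
Lu=p^{-1}\nabla\cdot(pD\nabla u)-v\cdot\nabla u .
\]
The generator of $Z$ is the adjoint $L^*$, obtained by changing the sign of $v$.

We call $L$ \emph{admissible on $\Omega_R$} if $D$ and $v$ are as above on the closed ball and $v$ vanishes near its boundary. On a ball we impose the reflecting condition $x\cdot D\nabla u=0$ unless stated otherwise. The semigroup $e^{tL}$ is then positive and preserves constants and integrals. The argument of \citet{nash} gives
\begin{equation}\label{eq:nash}
\|e^{tL}f\|\le Ct^{-d/(2s)}\|f\|_s,\qquad 0<t\le T,\quad s\ge1 .
\end{equation}
Here $C$ depends on $p$, $R$, $T$ and a lower bound for $D$, but not on $v$ or on an upper bound for $D$. We also use maximum principles and local regularity estimates freely.

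\subsection{Null Controllability}
A parabolic equation can be driven exactly to zero by a source acting on any open set.

\begin{theorem}[\citealp{fursikov}]\label{thm:fi}
Let $L$ have smooth elliptic coefficients on a closed ball, let $\omega$ be a nonempty open subset, and let $\tau>0$. For every potential $c$ with $\|c\|\le2$ and every $V_0\in L^2$, there is $F\in L^2((0,\tau)\times\omega)$ such that the Dirichlet solution of $\partial_tV=(L-c)V+F$, $V(0)=V_0$, vanishes at time $\tau$. The norm of $F$ is at most $C\|V_0\|_2$, with $C$ independent of $c$ and $V_0$.
\end{theorem}

We need a version whose cost does not depend on the coefficients in most of the controlled region.

\begin{lemma}\label{lem:null}
Let $L$ be admissible on $\Omega_R$, and let $0<r_1<r_2<R$, $0\le c\le2$ and $\tau>0$. For every bounded $w_0$ there is $f$, vanishing on $\Omega_{r_1}$, such that the solution of $\partial_tw=(L-c)w+f$, $w(0)=w_0$, satisfies
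\[
w(\tau)=0,\qquad \|w\|+\|f\|\le C\|w_0\|.
\]
Both $w$ and $f$ are continuous for $0<t<\tau$. The constant depends only on $\tau,r_1,r_2$ and the restrictions of $p,D,v$ to $\Omega_{r_2}$.
\end{lemma}
\begin{proof}
Let $U=e^{t(L-c)}w_0$, so that $\|U\|\le\|w_0\|$. Take $\chi\in C_c^\infty(\Omega_{r_2})$ equal to one near $\overline\Omega_{r_1}$. Let $V$ be given by Theorem~\ref{thm:fi} on $\Omega_{r_2}$, with $V_0=w_0$ and $\overline\omega$ disjoint from $\operatorname{supp}\chi$. Let $\zeta(t)$ be smooth, equal to one near $0$, and zero at $\tau$. Then $w=\chi V+(1-\chi)\zeta U$ solves the equation with
\[
f=(1-\chi)\dot\zeta U-[L,\chi]\big((V-U)+(1-\zeta)U\big).
\]
Near $\operatorname{supp}\chi$, the function $V-U$ solves the homogeneous equation with zero initial data. Interior estimates bound it and its gradient by $C\|w_0\|$. They also bound $\nabla U$ there at the times when $\zeta\ne1$.
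\end{proof}

\subsection{Rearrangements}
Two facts allow us to move mass around.
\begin{enumerate}[label=\Roman*.]
\item Let $u_0$ be integrable on a set $S$, and let finitely many measurable weights $\alpha_i\ge0$ sum to one on $S$. Then $S$ has a measurable partition with $\pi(S_i)=\int_S\alpha_i$ and $\int_{S_i}u_0=\int_S\alpha_iu_0$. This is a form of Lyapunov's convexity theorem \citep{dww}.
\item Let $O\subset\R^d$, $d\ge2$, be bounded, open and connected. Every $\pi$-preserving measurable bijection of $O$ is a limit in measure of smooth $\pi$-preserving diffeomorphisms that equal the identity outside compact subsets of $O$. For a cube with Lebesgue measure, see \citet{brenier}. In general, removing a cut locus from $O$ leaves an open set of full measure that is diffeomorphic to a cube, and the diffeomorphism can be chosen to match the normalized measures \citep{greene}.
\end{enumerate}

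\section{Equilibrium in Finite Time}\label{sec:main}

From now on $d\ge3$, the probability density $p_0$ is locally bounded, and $u_0=p_0/p-1$. For a set $A$ of positive measure, let $u_A$ be the $\pi$-average of $u_0$ over $A$, and put
\[
\gamma(A)=\frac1{2\pi(A)}\int_A|u_0-u_A| .
\]
We assume that $p_0/p$ is not almost everywhere constant outside any ball, that is,
\begin{equation}\label{eq:hyp}
\gamma(\Omega_R^c)>0\quad\text{for all }R.
\end{equation}

Inside a ball, Lemma~\ref{lem:null} removes $u$ by means of a time-dependent source. An autonomous system can imitate this source by carrying suitably chosen parts of the initial tail into the ball at suitable times. The imitation leaves an error, which we remove using a more distant part of the tail, and so on. We represent the unused tail by a single reservoir, and repeat the following steps:
\begin{enumerate}[label=(\roman*)]
\item Split the reservoir into a large shell and a new, much smaller reservoir.
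\item Encode the control as a jump process in the shell.
\item Replace the jumps by smooth coefficients, and let the new reservoir correct the error.
\item Move the region on which the new reservoir acts outwards, keeping it hard to reach.
\end{enumerate}
The main difficulty is to avoid circularity. A more accurate imitation has wilder coefficients, and these must not raise the cost of the next correction. The use of a change of variables at each round is borrowed from \citet{anosov}.

\subsection{Reservoir models}
A \emph{model} on $\Omega_R$ consists of an admissible $L$, a bounded exchange rate $k(x)\ge0$ with $\int k>0$, and a bounded control $g(t,x)$, $0\le t\le T$. With $m=\pi(\Omega_R^c)$, its state $(u,z)$ solves
\begin{equation}\label{eq:model}
\partial_tu=Lu+k(z+g-u),\qquad m\dot z=\int_{\Omega_R}k(u-z-g),
\end{equation}
starting from $u(0)=u_0$ and $z(0)=u_{\Omega_R^c}$. The \emph{mass} $\int u+mz$ is conserved and equals zero. The \emph{size} of a state is $\max(\|u\|,|z|)$. While $g=0$, neither the size nor $\int u^2+mz^2$ increases, and
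\begin{equation}\label{eq:dom}
|u(t)|\le e^{(t-s)L}|u(s)|+\sup_{[s,t]}|z| .
\end{equation}

For $0<r<R$ and $0<t_0<T$, we call the model an \emph{$(r,R,t_0)$-stage} if:
\begin{itemize}
\item $u$, $z$ and $g$ vanish from time $t_0$ on;
\item $k$ vanishes near $\overline\Omega_r$, and has a positive lower bound near $\partial\Omega_R$;
\item with $q=m^{-1}\int k$, the control satisfies
\begin{equation}\label{eq:feas}
2e^{2qT}\|g\|<\gamma(\Omega_R^c).
\end{equation}
\end{itemize}
The last condition will ensure that the tail of $u_0$ varies enough to store $g$.

\begin{lemma}\label{lem:clean}
Suppose that $k\ge\kappa>0$ outside $\Omega_{r_1}$, where $r_1<r_2<R$. Any state of mass zero and size $\eta$ can be steered to zero in time $\tau$ by a control with $\|g\|\le C\eta$. Here $C$ depends only on $\kappa$, $m$ and the constant of Lemma~\ref{lem:null}.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:null} with $c=0$. Set $u=w$, $z=-m^{-1}\int w$ and $g=u-z+f/k$, with $0/0=0$.
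\end{proof}

The following change of variables converts a control into stored data. Write $\bar f=\int kf/\int k$, and extend $g$ by zero after time $T$. For $q>0$ and $\rho\ge0$, let
\begin{equation}\label{eq:psi}
a(t)=\int_t^\infty qe^{(q+\rho)(s-t)}\bar g(s)\,\dd s,\qquad \psi(t,x)=e^{(q+\rho)t}\big(g(t,x)+a(t)\big).
\end{equation}
Since $|a|\le(e^{(q+\rho)T}-1)\|g\|$ and $\frac{\dd}{\dd t}(e^{\rho t}a)=-qe^{-qt}\bar\psi$, we have
\begin{equation}\label{eq:psi2}
\|\psi\|\le e^{2(q+\rho)T}\|g\|,\qquad a(t)=e^{-(q+\rho)t}\int_0^\infty qe^{-qs}\bar\psi(t+s)\,\dd s .
\end{equation}

\begin{lemma}\label{lem:base}
Every stage satisfies $u\ge-1$. For a suitable choice of origin, a stage exists.
\end{lemma}
\begin{proof}
Take $\rho=0$ in \eqref{eq:psi}. Then $\hat z=z-a$ solves $\frac{\dd}{\dd t}\hat z=q(\bar u-\hat z)$, so
\[
z+g=e^{-qt}\big(z(0)-a(0)+\psi\big)+\int_0^tqe^{-q(t-s)}\bar u(s)\,\dd s .
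\]
By \eqref{eq:feas} and \eqref{eq:psi2}, $|\psi-a(0)|\le\gamma(\Omega_R^c)$. This number is the average of $(z(0)-u_0)_+$ over $\Omega_R^c$, so it is at most $z(0)+1$. Hence $h=1+u$ satisfies
\[
\partial_th\ge(L-k)h+k\int_0^tqe^{-q(t-s)}\bar h(s)\,\dd s,\qquad h(0)\ge0 .
\]
The maximum principle and Gr\"onwall's inequality give $h\ge0$.

Since $u_0$ takes both signs, by continuity there is a ball on which it integrates to zero. Choose the origin so that this ball is $\Omega_R$. Take $D=\Lambda I$, $v=0$ and $k=1$, and let $U=e^{t(L-1)}u_0$. Let $\zeta(t)$ fall smoothly from one to zero on $[T/8,T/4]$. Then $u=\zeta U$, $z=0$ solves \eqref{eq:model} with $g=\dot\zeta U$. As $\Lambda\to\infty$ we have $\|g\|\to0$, so we can fix $\Lambda$ such that \eqref{eq:feas} holds. Now set $k=0$ on $\Omega_{2r}$. By Duhamel's formula and \eqref{eq:nash}, the size of the state at time $T/4$ tends to zero with $r$. For small $r$, Lemma~\ref{lem:clean} gives an $(r,R,T/2)$-stage.
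\end{proof}

\subsection{Approximating jumps by diffusions}
Let $\theta_\alpha$ be finitely many bounded probability densities with respect to $\pi$, which we call \emph{nodes}. Let $F_{\alpha\beta}\ge0$ be \emph{fluxes} that are balanced, meaning that $\sum_\beta F_{\alpha\beta}=\sum_\beta F_{\beta\alpha}$ for each $\alpha$. Then
\begin{equation}\label{eq:J}
Ju=\sum_{\alpha,\beta}F_{\alpha\beta}\,\theta_\beta\Big(\int\theta_\alpha u-u\Big)
\end{equation}
and its adjoint are bounded Markov generators. That thin fibres can produce such nonlocal terms in three dimensions is known from homogenization: see \citet{camar} for symmetric forms and \citet{briane} for drifts. We prove the version we need.

\begin{lemma}\label{lem:jump}
Let $L$ be admissible on $\Omega_R$. Let $W$ be open and connected, with $\overline W\subset\Omega_R$, and suppose that the nodes vanish outside $W$. There are admissible $L_j$, equal to $L$ outside $W$ and with $D_j\ge D$, such that $(1-L_j)^{-1}\to(1-L-J)^{-1}$ strongly in $L^2$.
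\end{lemma}
\begin{proof}
Call a bounded bilinear form $E$ on $L^2$ with $E(u,u)\ge0$ \emph{attainable} if the conclusion holds, for every admissible $L$, with $-J$ replaced by the operator of $E$. Strong resolvent convergence survives the addition of a fixed form of this kind, so a diagonal argument shows that sums of attainable forms are attainable. By the Lax--Milgram lemma, attainability also passes to limits in the norm of bilinear forms on $H^1$.

Let $Q$ be a closed cube centred at $0$. Let $x_1,\dots,x_n$, with indices modulo $n\ge2$, be such that the cubes $x_l+Q$ are disjoint and lie in $W$. For $F>0$, put
\[
E_{x,Q}(u,\varphi)=\frac F{|Q|}\int_Q\sum_l\big(u(x_l+\xi)-u(x_{l-1}+\xi)\big)\varphi(x_l+\xi)\,\dd\xi .
\]
It suffices to attain these forms. Indeed, balanced fluxes decompose into cycles, where a loop counts as a cycle of length two with half the flux. For a cycle, the form of $-J$ is $F\,\E\sum_l(u(X_l)-u(X_{l-1}))\varphi(X_l)$, with the $X_l$ drawn independently from its nodes. Take the expectation of $E_{X,Q}$ over the event that the cubes are disjoint and in $W$. The resulting forms are uniformly bounded on $L^2$, and converge to the form of $-J$ on continuous functions as $Q$ shrinks. By Rellich's theorem they converge in norm on $H^1$. Each is a limit of finite sums of forms $E_{x,Q}$, since $x\mapsto E_{x,Q}$ is continuous in that norm.

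Divide $Q$ into $N$ cubes of side $\varepsilon$ with centres $\xi_i$. Let $C_{il}$ be the ball of volume $\varepsilon^{d+1}$ centred at $x_l+\xi_i$. For each $i$, choose a smooth simple closed curve in $W$ that crosses $C_{i1},\dots,C_{in}$ in order, along diameters, and otherwise avoids all the closed balls. As $d\ge3$, the curves can be disjoint. Give them disjoint tubular neighbourhoods with coordinates $(s,y)\in(\R/n\mathbb Z)\times\R^{d-1}$, in which $C_{il}$ is $\{|s-l|<1/4\}$. On each tube let $\mu=(F/N)\sigma(y)\,\dd s\,\dd y$, where $\sigma$ is a smooth probability density supported in $|y|<\delta$. Add to the form of $-L$ the form
\begin{equation}\label{eq:tube}
\int(\varepsilon\,\partial_s\varphi+\varphi)\,\partial_su\,\dd\mu+\Lambda\int\chi\,\nabla u\cdot\nabla\varphi,
\end{equation}
where $\chi\ge0$ is smooth and positive exactly on the balls. Since $\partial_s$ preserves $\mu$, this gives an admissible operator with a larger diffusion matrix. As $\Lambda\to\infty$, its resolvent converges strongly to the solution operator of the same variational problem on the space $\mathcal H$ of $H^1$ functions that are constant on each ball. For a fixed right-hand side, let $u_\varepsilon\in\mathcal H$ be the solution, with value $u_{il}$ on $C_{il}$. These solutions are bounded in $H^1$.

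Let $\varphi$ be smooth and put $\varphi_{il}=\varphi(x_l+\xi_i)$. Modify $\varphi$ on the doubled balls to obtain $\tilde\varphi$, equal to $\varphi_{il}$ on $C_{il}$ and with uniformly bounded gradient. The balls have total volume $O(\varepsilon)$, so $\tilde\varphi\to\varphi$ in $H^1$. On tube $i$, let $\phi(s)$ be the continuous function that equals $\varphi_{il}$ on $C_{il}$ and, between $C_{i,l-1}$ and $C_{il}$, solves
\[
\varepsilon\phi'+\phi=c_{il}:=\frac{\varphi_{il}-e^{-1/(2\varepsilon)}\varphi_{i,l-1}}{1-e^{-1/(2\varepsilon)}} .
\]
Points have zero capacity in $\R^{d-1}$. So there are cutoffs $\beta(y)$, equal to one for $|y|\le\delta$ and supported in the tubes, whose $H^1$ norms tend to zero with $\delta$. If $\delta=\delta(\varepsilon)$ is small enough, then $\varphi_\varepsilon=\tilde\varphi+\beta(\phi-\tilde\varphi)\in\mathcal H$ converges to $\varphi$ in $H^1$, for every smooth $\varphi$. On the pair $(u_\varepsilon,\varphi_\varepsilon)$, the form \eqref{eq:tube} equals
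\[
\frac FN\sum_{i,l}c_{il}(u_{il}-u_{i,l-1}).
\]
By Poincar\'e's inequality, the mean square over $i$ of the difference between $u_{il}$ and the average of $u_\varepsilon$ over its surrounding $\varepsilon$-cube is $O(\varepsilon)$. Hence, along any subsequence with $u_\varepsilon\rightharpoonup u$ in $H^1$, the sum tends to $E_{x,Q}(u,\varphi)$. Thus $u$ solves the required limit problem, whose solution is unique, and $u_\varepsilon\to u$ in $L^2$.
\end{proof}

\subsection{Enlarging a stage}
Let $\sigma_r$ be the exit time of \eqref{eq:sde} from $\Omega_r$. Its law depends only on the coefficients in $\Omega_r$.

\begin{proposition}\label{prop:step}
Suppose we are given an $(r,R,t_0)$-stage, a number $\epsilon_0>0$, and $\tau>0$ with $t_0+7\tau<T$. Then there is an $(r',R',t_0+7\tau)$-stage with $r'>R+1$, whose coefficients agree with the given ones on $\Omega_r$, and for which
\begin{equation}\label{eq:escape}
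\int_{\Omega_{r'}}\E_x\,e^{-\sigma_{r'}}\,\pi(\dd x)\le3\epsilon_0 .
\end{equation}
\end{proposition}

\begin{proof}
Fix $r<r_1<r_2<r_3<R$ with $k=0$ on $\Omega_{r_3}$. Fix a smooth $b:\overline\Omega_R\to[0,2]$ that vanishes near $\overline\Omega_r$ and equals $2$ outside $\Omega_{r_1}$.

\medskip\noindent\textbf{(i) Splitting the reservoir.}
For large $R'$, put
\[
S=\{R<|x|<R'\},\qquad m_1=\pi(S),\qquad \rho=\pi(\Omega_{R'}^c)^{1/2}.
\]
Let $z$ now represent $S$, and let $y$ represent $\Omega_{R'}^c$. Start both from the corresponding averages of $u_0$, and consider, on $\Omega_R$,
\begin{equation}\label{eq:two}
\begin{aligned}
\partial_tu&=Lu+k(z+g-u)+\rho b(y-u),\\
m_1\dot z&=\textstyle\int k(u-z-g)+\rho m_1(y-z),\\
\rho^2\dot y&=\textstyle\rho\int b(u-y)+\rho m_1(z-y).
\end{aligned}
\end{equation}
The mass $\int u+m_1z+\rho^2y$ is zero. Given this, the last equation is equivalent to
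\begin{equation}\label{eq:y}
\rho\dot y+My=\ell(u),\qquad \ell(u)=\int(b-1)u,\qquad M=m+\int b .
\end{equation}
Let $R'\to\infty$. Then $\rho^2|y(0)|\le\int_{|x|>R'}|u_0|\to0$, and \eqref{eq:y} gives
\[
\rho\int_0^t|y|\,\dd s\le\rho^2|y(0)|/M+C\rho\sup_{s\le t}\|u(s)\| .
\]
By Gr\"onwall's inequality, $(u,z)$ converges uniformly to the state of the given stage. By \eqref{eq:y} again, $y(t_0)\to0$. So the size $\eta_0$ of $(u,z,y)$ at time $t_0$ tends to zero.

We steer this state to zero by time $t_1=t_0+\tau$, with constants independent of $R'$. Let $A$ be a boundary layer of $\Omega_R$ on which $k$ has a positive lower bound. Let $U$ and $Y$ be the first and last components of the continuation of \eqref{eq:two} with $g=0$; they are bounded by $\eta_0$. Put $y=\zeta Y$, where $\zeta$ is smooth, equals one near $t_0$, and vanishes after $t_0+\tau/2$. Solve
\[
\partial_tw=Lw+\rho b(y-w)+f,\qquad w(t_0)=U(t_0),
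\]
with $f=0$ on the first half of $[t_0,t_1]$. On the second half, use Lemma~\ref{lem:null} with $c=\rho b$ to choose $f$, supported in $A$, such that $w(t_1)=0$. Fix $\beta\in C_c^\infty(A)$ with $\int\beta=1$, so that $\ell(\beta)=1$. Set
\[
u=w+\alpha\beta,\qquad \alpha(t)=\zeta\ell(U)+\rho\dot\zeta Y-\ell(w).
\]
Then \eqref{eq:y} holds and $\alpha(t_0)=\alpha(t_1)=0$. Testing the equations for $U$ and $w$ against $b-1$, and using \eqref{eq:y} to bound $\rho\dot Y$, gives $|\alpha|+|\dot\alpha|\le C\eta_0$. Therefore $\tilde f=\partial_tu-Lu-\rho b(y-u)$ is supported in $A$ and bounded by $C\eta_0$. Define $z$ by requiring zero mass, and put $g=u-z+\tilde f/k$ on $[t_0,t_1]$. The first and third equations of \eqref{eq:two} hold, and hence so does the second.

We now have a solution of \eqref{eq:two} that vanishes, together with its control, from time $t_1$ on. The added control is $O(\eta_0)$. Redefine $q=m_1^{-1}\int k$. Since \eqref{eq:feas} is strict, we can fix $R'>R+2$ so large that $10\rho<\epsilon_0$ and
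\begin{equation}\label{eq:feas2}
2e^{2(q+\rho)T}\|g\|<\gamma(S).
\end{equation}
With $a,\psi$ from \eqref{eq:psi} and $\hat z=z-a$, system \eqref{eq:two} becomes
\begin{equation}\label{eq:hat}
\begin{gathered}
\partial_tu=Lu+k\big(\hat z+e^{-(q+\rho)t}\psi-u\big)+\rho b(y-u),\\
\tfrac{\dd}{\dd t}\hat z=q(\bar u-\hat z)+\rho(y-\hat z),\qquad
\rho\dot y=\textstyle\int b(u-y)+m_1(\hat z+a-y).
\end{gathered}
\end{equation}

\medskip\noindent\textbf{(ii) Encoding the control.}
Extend $b$ by $1$ on $S$, and put $k'=\rho b$. For various generators $\mathcal G$ on $\Omega_{R'}$, we study the \emph{uncontrolled} system
\begin{equation}\label{eq:free}
\partial_tu=\mathcal Gu+k'(y-u),\qquad \rho^2\dot y=\int_{\Omega_{R'}}k'(u-y),
\end{equation}
started from $u_0$ and $y(0)$. Let $M_0$ be the size of this initial state. Fix $\eta>0$, to be specified in (iii), and fix $\Lambda>0$ with $M_0e^{-\Lambda\tau}<\eta$.

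We build delays from chains of exponential holding times, as in Erlang's method of stages. Let $\nu$ be large. Partition $\{r_2<|x|<R\}$ into finitely many sets $P_i$ of positive measure and diameter at most $1/\nu$, and put $\kappa_i=\int_{P_i}k$. Let $n=\lceil\nu T\rceil$ and $\vartheta=\nu/(\nu+q)$. For each $i$ with $\kappa_i>0$, define
\[
m_{ij}=\frac{\kappa_i}q(1-\vartheta)\vartheta^j\quad(0\le j<n),\qquad m_{in}=\frac{\kappa_i}q\vartheta^n .
\]
These masses sum to $m_1$. Let $\psi_{ij}$ be the average of $\psi$ over $[j/\nu,(j+1)/\nu)\times P_i$ with respect to $k\,\dd t\,\dd\pi$. It vanishes for $j\ge\nu t_1$. Put
\[
a_0=m_1^{-1}\sum m_{ij}\psi_{ij},\qquad d_{ij}=\psi_{ij}-a_0 .
\]
Then $\sum m_{ij}d_{ij}=0$, and $|d_{ij}|\le\gamma(S)$ by \eqref{eq:psi2} and \eqref{eq:feas2}. Let $\varsigma$ be $\operatorname{sign}(u_0-u_S)$ minus its average over $S$. Then $|\varsigma|\le2$, and $\varsigma u_0$ has average $2\gamma(S)$. Apply fact I to the weights
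\[
\frac{m_{ij}}{m_1}\Big(1+\frac{d_{ij}\,\varsigma}{2\gamma(S)}\Big).
\]
This partitions $S$ into cells $S_{ij}$ of mass $m_{ij}$ on which $u_0$ has average $u_S+d_{ij}$.

Take as nodes the uniform densities on the $S_{ij}$, labelled $(i,j)$, and the densities $k1_{P_i}/\kappa_i$, labelled $i$. Use the fluxes
\[
F_{(i,j+1),(i,j)}=\nu m_{ij}\quad(j<n),\qquad F_{(i,0),i}=\kappa_i,\qquad F_{i',(i,j)}=\kappa_{i'}m_{ij}/m_1 .
\]
They are balanced, because $(\nu+q)m_{i0}=\kappa_i$, $(\nu+q)m_{ij}=\nu m_{i,j-1}$ for $0<j<n$, and $qm_{in}=\nu m_{i,n-1}$. For every set $P$ among the $P_i$ and $S_{ij}$, also add a loop of flux $\Lambda\pi(P)$ at the uniform density on $P$. Let $J$ be the resulting operator \eqref{eq:J}.

First take $\mathcal G=(L\oplus0)+J$, where $L\oplus0$ acts as $L$ on $\Omega_R$ and as zero on $S$. The averages $\phi_{ij}$ of $u$ over the cells satisfy
\[
\dot\phi_{ij}=\nu(\phi_{i,j+1}-\phi_{ij})1_{j<n}+q(\bar u-\phi_{ij})+\rho(y-\phi_{ij}).
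\]
Hence, if $N_t$ is a Poisson process of rate $\nu$,
\begin{equation}\label{eq:cells}
\phi_{ij}(t)=\hat z(t)+e^{-(q+\rho)t}\,\E\,\psi_{i,j+N_t},
\end{equation}
where $\hat z$ solves its equation in \eqref{eq:hat} with $\hat z(0)=u_S-a_0$. It follows that $(u|_{\Omega_R},\hat z,y)$ solves \eqref{eq:hat} with three changes.
\begin{itemize}
\item On $P_i$, the function $\psi$ is replaced by $\E\,\psi_{i,N_t}$. This operation is a contraction on $L^\infty$ and on $L^1(k\,\dd t\,\dd\pi)$, and tends to the identity on continuous compactly supported functions. So the replacement converges to $\psi$ boundedly and in $L^1(k\,\dd t\,\dd\pi)$.
\item The function $a(t)$ is replaced by $e^{-(q+\rho)t}m_1^{-1}\sum m_{ij}\E\,\psi_{i,j+N_t}$. By \eqref{eq:psi2}, this converges boundedly to $a(t)$ for every $t$. In particular, $a_0\to a(0)$.
\item There is an extra term $\Lambda(\Pi-1)u$, where $\Pi$ averages over each $P_i$ and is the identity on $\Omega_{r_2}$. The operators $\Pi$ are contractions on $L^\infty$ and tend strongly to the identity on $L^s$ for $s<\infty$.
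\end{itemize}
Duhamel's formula, \eqref{eq:nash} with $s>d$, and Gr\"onwall's inequality show that $(u|_{\Omega_R},\hat z,y)$ converges uniformly, as $\nu\to\infty$, to the solution from (i). That solution vanishes after $t_1$. The last term of \eqref{eq:cells} is at most $\|\psi\|\,\mathbb P(N_t\le\nu t_1)$ in absolute value. We can therefore fix $\nu$ such that
\begin{equation}\label{eq:small}
\sup_{\Omega_R}|u|<\eta,\qquad|y|<\eta,\qquad|\phi_{ij}|<\eta\qquad\text{on }[t_1+\tau,T].
\end{equation}

\medskip\noindent\textbf{(iii) Removing the jumps.}
Extend $v$ by zero, and extend $D$ to a smooth positive definite field on $\overline\Omega_{R'}$. Multiply $D$ by a smooth function with values in $[\varepsilon,1]$ that equals $1$ on $\Omega_R$ and $\varepsilon$ outside $\Omega_{R+\varepsilon}$. Call the result $D_\varepsilon$, and its operator $L_\varepsilon$.

The solutions of \eqref{eq:free} with $\mathcal G=L_\varepsilon+J$ are bounded by $M_0$ and have bounded energy $\int_0^T\!\int\nabla u\cdot D_\varepsilon\nabla u$. For smooth $\varphi$, Cauchy--Schwarz then gives $\int_S\nabla\varphi\cdot D_\varepsilon\nabla u\to0$ in $L^2(0,T)$ as $\varepsilon\to0$. Smooth functions are dense in $H^1(\Omega_R)\oplus L^2(S)$. So these solutions converge to the solution from (ii), weakly in $L^2$ and uniformly in time. By interior regularity, the convergence is uniform on $[t_1+\tau,T]\times\overline\Omega_{r_3}$.

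For small $\varepsilon$ and $t\ge t_1+\tau$, \eqref{eq:small} thus bounds $y$, all the node averages, and $u|_{\overline\Omega_{r_3}}$ by $\eta$. Outside $\Omega_{r_3}$, the equation has the form $\partial_tu=L_\varepsilon u+c(x)(\tilde u-u)$, with $c\ge\Lambda$ and $|\tilde u|\le\eta$. The maximum principle gives $|u|\le\eta+M_0e^{-\Lambda(t-t_1-\tau)}$ there. Hence
\begin{equation}\label{eq:A}
\text{the state at time $t_1+2\tau$ has size less than $2\eta$.}
\end{equation}

We also prepare for \eqref{eq:escape}. Choose a smooth $\xi$ with values in $[0,2]$, equal to $2$ near $\partial\Omega_{R'}$, and supported in a layer of $S$ so thin that $\|(1-J^*)\xi\|_1<\epsilon_0$. Since $L_\varepsilon^*\xi=O(\varepsilon)$, the bounded function $f_0=|(1-L_\varepsilon^*-J^*)\xi|$ has $\int f_0<\epsilon_0$ for small $\varepsilon$. The resolvent is positive, so it maps $f_0$ to a function that is at least $\xi$. In particular,
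\begin{equation}\label{eq:B}
(1-L_\varepsilon^*-J^*)^{-1}f_0>1\quad\text{on }\partial\Omega_{R'}.
\end{equation}

Fix $\varepsilon$ and $f_0$. Restrict the nodes to $W=\{r_2<|x|<R''\}$ and renormalize them. As $R''\uparrow R'$, the changes in $J$ and $J^*$ tend to zero as operators from $L^\infty$ to $L^s$, $s<\infty$. By \eqref{eq:nash}, both \eqref{eq:A} and \eqref{eq:B} persist for some $R''<R'$.

Now let $L_j$ approximate $L_\varepsilon+J$ as in Lemma~\ref{lem:jump}, and take $\mathcal G=L_j$. By the Trotter--Kato theorem, the state at time $t_1+2\tau$ is the sum of a state of size less than $2\eta$ and a state tending to zero in $L^2\times\R$. After a further time $\tau$, the size of the second part tends to zero, by \eqref{eq:dom} and \eqref{eq:nash}; here we use $D_j\ge D_\varepsilon$. Also, the functions $(1-L_j^*)^{-1}f_0$ are uniformly bounded and converge weakly to the function in \eqref{eq:B}. They solve a fixed equation near $\partial\Omega_{R'}$, so they converge uniformly there. Taking $L'=L_j$ with $j$ large, we obtain:
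\begin{itemize}
\item $L'=L$ on $\Omega_{r_2}$;
\item the uncontrolled model $(L',k')$ on $\Omega_{R'}$ has size less than $3\eta$ at time $t_1+3\tau$;
\item $\mathcal Rf_0>1$ near $\partial\Omega_{R'}$, where $\mathcal R=(1-L'^*)^{-1}$.
\end{itemize}

Since $k'\ge\rho$ outside $\Omega_{r_1}$, Lemma~\ref{lem:clean} gives a control $g'$ with $\|g'\|\le3C\eta$ that brings this model to zero at $t_2=t_1+4\tau$. By its construction, $g'$ is continuous off the sphere $|x|=R$ and two time slices. \emph{The constant $C$ does not depend on $\eta$}, because the coefficients on $\Omega_{r_2}$ have not changed. By \eqref{eq:hyp}, we may therefore choose $\eta$ at the start of (ii) so that
\begin{equation}\label{eq:feas3}
2e^{12T/\rho}\|g'\|<\gamma(\Omega_{R'}^c).
\end{equation}

\medskip\noindent\textbf{(iv) Moving the exchange region.}
We first concentrate $k'$ on a set of small measure and small capacity, using the mechanism of \citet{cioranescu}. Fix $\delta<1/3$ with $\mathcal Rf_0>1$ for $|x|\ge r':=R'-3\delta$. Write
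\[
k'=k^{\rm in}+k^{\rm out},\qquad k^{\rm out}=k'1_{\{|x|>R'-\delta\}} .
\]
Let $\lambda_j$ be finitely supported positive measures on $\operatorname{supp}k^{\rm in}$ that have the same mass as $k^{\rm in}\pi$ and converge weakly to it. This mass is at most $2\rho$. Put $G_j=\mathcal R(\lambda_j-k^{\rm in}\pi)$, where $\mathcal R$ acts on measures through its Green function. The resolvent is compact from finite measures to $W^{1,1}$, so $G_j\to0$ in $W^{1,1}$. The convergence is uniform on $\overline\Omega_r$. Moreover $G_j\ge-\|k'\|$, and $G_j=+\infty$ at the atoms.

Let $\Theta$ be smooth and concave, with $\Theta(s)=s$ for $s\le1/4$ and $\Theta(s)=1/2$ for $s\ge1$. With $D'$ the diffusion matrix of $L'$, define the bounded functions
\[
w_j=\Theta(G_j),\qquad \mu_j=-\Theta''(G_j)\,\nabla G_j\cdot D'\nabla G_j\ge0,\qquad k_j=k^{\rm out}+\frac{\mu_j}{1-w_j}.
\]
Then $w_j\to0$ in $W^{1,1}$, and the chain rule gives
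\[
L'^*w_j+\mu_j=\Theta'(G_j)(G_j+k^{\rm in})\longrightarrow k^{\rm in}\quad\text{in }L^1 .
\]
In particular $\mu_j\pi\to k^{\rm in}\pi$ weakly, and $\int k_j\le6\rho$ for large $j$. Let $\varphi$ be smooth and satisfy the reflecting condition, and put $\varphi_j=(1-w_j)\varphi$. Then
\begin{equation}\label{eq:test}
\begin{aligned}
(L'^*-k_j)\varphi_j&=(1-w_j)(L'^*-k^{\rm out})\varphi-2\nabla w_j\cdot D'\nabla\varphi-(L'^*w_j+\mu_j)\varphi\\
&\longrightarrow(L'^*-k')\varphi\quad\text{in }L^1,\\
k_j\varphi_j&=\big((1-w_j)k^{\rm out}+\mu_j\big)\varphi .
\end{aligned}
\end{equation}

The function $\mu_j$ is supported in the compact set $K_j=\{G_j\ge1/4\}$. We have $\pi(K_j)\to0$, and $K_j$ misses $\overline\Omega_r$ for large $j$. On $K_j$ we have $5\mathcal R\lambda_j>1$. Cover $K_j'=K_j\cap\overline\Omega_{R'-2\delta}$ by finitely many balls in $\{r<|x|<R'-\delta\}$ on which this inequality holds. Join their centres by radial segments to $V=\{R'-2\delta<|x|<R'-\delta\}$. Let $\lambda_j'$ be a positive multiple of arclength on these segments, of mass at most $\epsilon_0$. The Green function has a singularity of order $|x-x'|^{2-d}$ and $d\ge3$, so $\mathcal R\lambda_j'=\infty$ on the segments. The lower semicontinuous potential
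\[
\Gamma_j=\mathcal Rf_0+5\mathcal R\lambda_j+\mathcal R\lambda_j'
\]
therefore exceeds one on a connected open set $O_j\subset\{r<|x|<R'-\delta\}$ containing $K_j'\cup V$. Its integral is at most $\epsilon_0+10\rho+\epsilon_0\le3\epsilon_0$.

For large $j$, there is a $\pi$-preserving involution of $O_j$ that exchanges $K_j'$ with a subset of $V\setminus K_j$ and fixes everything else, up to null sets. Approximate it by a diffeomorphism $\Phi_j$ as in fact II, extended by the identity. Since each $k_j$ is bounded, we can do this so closely that
\[
\tilde k_j=k_j1_{\{|\Phi_j|>R'-2\delta\}}\quad\text{satisfies}\quad\|\tilde k_j-k_j\|_1\to0,\qquad\text{and}\qquad\|u_0\circ\Phi_j-u_0\|_1\to0 .
\]

Let $(u_j,z_j)$ solve \eqref{eq:model} on $\Omega_{R'}$ with data $(L',\tilde k_j,g')$, starting from $u_0\circ\Phi_j$ and $y(0)$. The maximum principle bounds $u_j$ in terms of $u_0$, $z_j$ and $g'$. As $\int\tilde k_j\le6\rho$, Gr\"onwall's inequality then bounds $u_j$, $z_j$ and $\dot z_j$ uniformly in $j$. The energies are bounded as well. Pass to the limit in
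\[
\frac{\dd}{\dd t}\int u_j\varphi_j=\int u_j(L'^*-\tilde k_j)\varphi_j+\int\tilde k_j\varphi_j(z_j+g'),
\]
using \eqref{eq:test}, the weak convergence of the positive measures $\mu_j\pi$, and the almost everywhere continuity of $g'$. Every limit point solves the model $(L',k',g')$, whose solution is unique. So $z_j$ converges uniformly and $u_j(t)$ converges weakly for each $t$. By the energy bound, $u_j$ also converges strongly in $L^2$ of space and time.

The limit vanishes after $t_2$. By \eqref{eq:dom} and \eqref{eq:nash}, the size of $(u_j,z_j)$ at time $t_2+\tau$ therefore tends to zero. Since $\tilde k_j\ge\rho$ for $|x|>R'-\delta$, Lemma~\ref{lem:clean} applies with a constant independent of $j$. It brings the state to zero at $t_2+2\tau=t_0+7\tau$. Fix $j$ so large that the combined control still satisfies \eqref{eq:feas3}.

Finally, push the operator, rate, control and solution forward by $\Phi_j$. Since $\Phi_j$ preserves $\pi$ and is the identity on $\Omega_r$ and near the boundary, the new operator is admissible and equals $L$ on $\Omega_r$. The initial condition is again $u_0$. The new rate vanishes on $\Omega_{R'-2\delta}$ and is at least $\rho$ near the boundary. Its parameter $q$ is at most $6\rho/\rho^2$, so \eqref{eq:feas3} implies \eqref{eq:feas}. We have an $(r',R',t_0+7\tau)$-stage.

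The map $\Phi_j$ preserves the set $\{\Gamma_j>1\}$, which contains $\{|x|\ge r'\}$. The function $\Gamma_j\circ\Phi_j^{-1}$ is the potential of a positive measure for the new generator, so it is $1$-excessive. Optional stopping gives $\E_xe^{-\sigma_{r'}}\le\Gamma_j(\Phi_j^{-1}(x))$, and integration gives \eqref{eq:escape}.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $T>0$. Let $p$ be a smooth positive probability density on $\R^d$. Let $p_0$ be a locally bounded probability density such that $p_0/p$ is not almost everywhere constant outside any ball. Then there are a smooth, symmetric, positive definite matrix field $D$ and a smooth vector field $v$ with $\nabla\cdot(pv)=0$, both independent of time, such that the diffusion \eqref{eq:sde} has the following properties:
\begin{enumerate}
\item It does not explode from any starting point.
\item The density $p$ is stationary.
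\item If $Z_0\sim p_0$, then $Z_t\sim p$ for every $t\ge T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Start from the stage in Lemma~\ref{lem:base}, and apply Proposition~\ref{prop:step} repeatedly, with $7\tau=2^{-n-2}T$ and $\epsilon_0=1/n$ in round $n\ge1$. We obtain $(r_n,R_n,t_n)$-stages with $t_n<T$ and $r_n\uparrow\infty$. The coefficients on $\Omega_{r_n}$ do not change after round $n$, so they define smooth fields $D$ and $v$ on $\R^d$.

Let $\sigma_\infty=\lim\sigma_{r_n}$ be the explosion time. By \eqref{eq:escape}, the function $\E_xe^{-\sigma_\infty}$ vanishes almost everywhere. Locally it is a limit of uniformly bounded solutions of $L^*f=f$, so it is continuous. Hence it vanishes everywhere, which proves the first claim.

Let $Z_0\sim p_0$, and let $h_n(t)$ be the density, with respect to $\pi$, of $Z_t$ on the event $\{\sigma_{r_n}>t\}$. It solves $\partial_th_n=Lh_n$ in $\Omega_{r_n}$, with initial value $1+u_0$ and zero boundary values. Let $u_n$ be the solution belonging to stage $n$. The exchange rate of that stage vanishes near $\overline\Omega_{r_n}$, so $1+u_n$ solves the same equation there, with the same initial value. It is nonnegative by Lemma~\ref{lem:base}. By comparison,
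\[
h_n(T)\le1+u_n(T)=1 .
\]
Letting $n\to\infty$ gives $p_T\le p$. Both are probability densities, so $p_T=p$. If instead $Z_0\sim p$, the same comparison with the constant solution $1$ gives $Z_t\sim p$ for all $t$. This proves the second claim, and the third follows from the Markov property.
\end{proof}

\section{Examples and obstructions}\label{sec:ex}

\subsection{Exact samplers from a Gaussian start}
Let $p_0$ be the standard normal density on $\R^d$, $d\ge3$. If $p\ne p_0$ is positive and real analytic, then $p_0/p$ is not constant on any open set, and Theorem~\ref{thm:main} applies. This covers Gaussian mixtures, multivariate Cauchy densities, and higher-dimensional versions of the banana-shaped target of \citet{hodgkinson}. For each of them, the minimum of $D_{\mathrm{KL}}(p_T\Vert p)$ over smooth elliptic targeted diffusions is attained and equals zero. This statement concerns the divergence itself, and not a pathwise upper bound for it. For a minimizer, the ergodic average $s^{-1}\int_T^{T+s}f(Z_t)\,\dd t$ is exactly unbiased for every $s>0$ and every $f\in L^1(\pi)$.

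The densities $p_t$ and the constant curve $p$ are distinct probability solutions of one autonomous Fokker--Planck equation, and they agree from time $T$ on. Thus smoothness, ellipticity, non-explosion and the existence of a stationary law do not together imply backward uniqueness. Nor does adding the requirement that $p_t/p$ be bounded, as the Cauchy target shows.

\subsection{What the construction cannot avoid}
The following obstructions rest on standard semigroup arguments.

\begin{proposition}\label{prop:no}
Suppose that \eqref{eq:sde} is non-explosive with stationary density $p$, in any dimension. Let $P_t$ be its semigroup.
\begin{enumerate}[label=(\alph*)]
\item If $v=0$, then $p_T=p$ implies $p_0=p$.
\item The same holds if $v\cdot D^{-1}v$ is bounded and $p_0/p\in L^2(\pi)$.
\item If $P_t$ is Hilbert--Schmidt on $L^2(\pi)$ for every $t>0$, then $Z_T\sim p$ cannot hold for every starting point.
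\end{enumerate}
\end{proposition}
\begin{proof}
Let $h_t=p_t/p$. In (a), symmetry and Tonelli's theorem give $\int h_t^2=\int h_0h_{2t}$. If $h_{2t}=1$, then $\int h_t^2=1=\int h_t$, so $h_t=1$. Thus $h_t=1$ for $t=T/2^n$ and all $n$, and continuity in $L^1$ gives $h_0=1$.

In (b), the form of $1-L$ is sectorial, so $t\mapsto h_t$ is analytic in $L^2$ for $t>0$. It is constant for $t\ge T$, and hence for all $t$.

In (c), suppose the contrary, and let $\Pi f=\int f$. Then $P_t-\Pi$ is nilpotent and of trace class, so Lidskii's theorem gives $\operatorname{tr}P_t=1$ for all $t>0$. On the other hand, $\operatorname{tr}P_{2t}=\iint K_t(x,x')K_t(x',x)$, where $K_t\ge0$ is the kernel of $P_t$. For small $t$ we have $K_t(x,x')\ge ct^{-d/2}$ when $x,x'\in\Omega_1$ and $|x-x'|\le\sqrt t$. So the trace diverges as $t\to0$, a contradiction.
\end{proof}

Every positive recurrent diffusion on the line is reversible. By (a), no choice of diffusion coefficient gives zero divergence for a one-dimensional Cauchy target and a Gaussian start. By (b), the drift supplied by Theorem~\ref{thm:main} for a multivariate Cauchy target must be unbounded relative to $D$.

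\section{Conclusion}
In three or more dimensions, a smooth time-homogeneous SDE can carry a prescribed initial density exactly to its own stationary density in a prescribed time. Fitting an SDE at a finite time and then using it as a sampler is therefore consistent in principle, although reversible models can never do both exactly from a nonstationary start. Three questions are left open. The first is the planar case, where curves have positive capacity and our approximations fail. The second is whether $D=I$ suffices. The third is whether condition \eqref{eq:hyp} can be dropped. It excludes compactly supported initial laws, whose tails cannot store a control. Proposition~\ref{prop:no}(c) indicates that reaching equilibrium from all starting points at once would need a further idea.

\end{document}
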